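# GERSHGORIN ESTIMATES OF THE PENALTY PARAMETER UNDER CONTINUOUS CONGRUENCES: A FOURTH ROOT LAW

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cirinà estimated the penalty parameter $r$ that makes $Q+rG^TG$ positive definite by applying a congruence and then Gershgorin's theorem, and proposed doing this uniformly over a set of parameters. We determine how accurate the procedure can be when the kernel of $G$ is eliminated exactly and the congruence is independent of $r$ and continuous on a compact parameter set of dimension $d$. The overestimate is measured in units of the eigenvalue spread of the reduced matrix, in the worst case over all data and all numbers of constraints. With Cirinà's normalization of the congruence, the least possible overestimate is exactly $(\sqrt{d+1}-1)/2$. With arbitrary congruences it has order $d^{1/4}$, even if a fixed number of continuous branches is allowed. The upper bounds follow from a theorem on continuous approximate diagonalization of real symmetric matrices, whose error bound is optimal for every matrix size, every $d$ and every spectrum.

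## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, with $n\ge m$. The multiplier method for the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0 \tag{P}$$

alternates a minimization in $x$ of

$$L(x,y,r)=f(x)+(y,g(x))+\tfrac r2\|g(x)\|^2 \tag{1.1}$$

with the update $y\mapsto y+rg(x)$. Its local theory (see Bertsekas [3]) needs a value of $r$ for which

$$Q_r=Q+rG^TG \ \text{ is positive definite},\qquad Q=d_x^2L(x,y,0),\quad G=dg(x). \tag{1.2}$$

An unnecessarily large $r$ makes the minimizations ill conditioned, so the accuracy of an estimate matters.

Cirinà [7] obtained an explicit $r^*$ beyond which (1.2) holds. The method is to choose $B$ with $BG^TGB^T=\operatorname{diag}(I,0)$ and to apply Gershgorin's theorem to the leading block of $BQ_rB^T$. The same paper conjectures that the supremum of this expression gives a global estimate when $(x,y)$ ranges over a set. On compact sets the existence of a uniform value is well understood; see Ishihara, Kussaba and Borges [12]. Our question is how close to the least such value the method can come.

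Only one congruence is tried in [7], and a change of basis can greatly improve a diagonal dominance test (cf. Ahmadi and Hall [1]). At a single point, a basis of eigenvectors makes the test exact. But eigenvectors cannot in general be chosen continuously (see Grove and Pedersen [11]), whereas a formula without case distinctions, such as a fixed number of unshifted QR steps on a definite matrix, is continuous. We therefore optimize over all continuous congruences. Following Smale's way of measuring the branching of an algorithm [14], we also allow $N$ continuous branches.

The closest earlier result we know is due to Jacob [13]. After a small perturbation, a Hermitian matrix field over a $d$-dimensional space can be made tridiagonal continuously, except in a corner of size $O(d)$. The real version of that argument gives an overestimate $O(\sqrt d)$, whatever the size of the matrices. We find the exact constant for orthogonal transformations, lower the order to $d^{1/4}$ by adding a diagonal scaling, and show that no continuous congruence lowers it further. We know of no earlier lower bounds for this problem.

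Section 2 formulates the problem, states the two main theorems and proves the lower bounds. Section 3 proves the diagonalization theorem and deduces the upper bounds. Section 4 exhibits both orders of growth in polynomial programs with linear constraints.

## 2. THE BEST GLOBAL ESTIMATES

Let $Z$ be a compact metric space of covering dimension at most $d$, for instance a compact subset of $\mathbb R^d$ or a compact $d$-manifold. Let $G(z)$ and $Q(z)$ be continuous on $Z$, with $G$ of rank $m$ and $Q$ symmetric and positive definite on $\ker G$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

The *reduced matrix* $S(z)$ is the symmetric $m\times m$ matrix defined by

$$(u,Su)=\min\{(s,Qs): Gs=u\}.$$

It is continuous, because $-S$ is the lower right block of the inverse of $\begin{bmatrix}Q&G^T\\ G&0\end{bmatrix}$. Every continuous symmetric $S$ occurs, for each $n\ge m$: take $G=[I\ \ 0]$ and $Q=\operatorname{diag}(S,I)$. The matrix $Q_r$ is positive definite exactly when $S+rI$ is. If $\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues of $S$, the exact threshold and the spread are

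$$\bar r=\max\{0,\ \max_Z(-\lambda_m)\},\qquad \omega=\max_Z(\lambda_1-\lambda_m).$$

As in [7], let $B$ be an invertible matrix whose last $n-m$ rows span $\ker G$, and write

$$BG^T=\begin{bmatrix}W\\0\end{bmatrix},\qquad BQ_rB^T=\begin{bmatrix}H_r&\Pi^T\\ \Pi&p\end{bmatrix}.$$

By the definition of $S$, the Schur complement $H_r-\Pi^Tp^{-1}\Pi$ equals $W(S+rI)W^T$. Adding kernel vectors to the first $m$ rows of $B$ makes $\Pi=0$ without changing $W$. This is the exact elimination of the kernel, and it requires only linear equations to be solved.

Call a symmetric matrix $H$ *dominant* if $H_{ii}>\sum_{j\ne i}|H_{ij}|$ for all $i$. A map $W$ from $Z$ to the invertible $m\times m$ matrices yields the estimate

$$r^*(W)=\inf\{\rho\ge0:\ W(S+rI)W^T \text{ is dominant on } Z \text{ for all } r>\rho\}.$$

Gershgorin's theorem gives $r^*(W)\ge\bar r$. The normalization $BG^TGB^T=\operatorname{diag}(I,0)$ means that $W$ is orthogonal, and the particular choice in [7] has $W=I$. For orthogonal $W$,

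$$r^*(W)=\max\Big\{0,\ \sup_Z\max_i\Big[-(WSW^T)_{ii}+\sum_{j\ne i}|(WSW^T)_{ij}|\Big]\Big\}. \tag{2.1}$$

This is the conjectured formula of [7] for $\Pi=0$, with its nonnegative coupling term omitted.

A map on $Z$ *has $N$ branches* if $Z$ is the union of $N$ sets on each of which its restriction is continuous. No regularity of these sets is required.

**Theorem 2.1** (Square root law)

(i) For every $\varepsilon>0$ there is a continuous orthogonal $W$ with

$$r^*(W)\le\bar r+\tfrac12\big(\sqrt{\min\{m,d+1\}}-1\big)\,\omega+\varepsilon .$$

(ii) If $2\le m\le d+1$, there is a family with $\dim Z\le d$, $\bar r=1$ and $\omega=2$ for which every continuous orthogonal $W$ has $r^*(W)\ge\sqrt m$. Thus (i) is exact for these $m$.

**Theorem 2.2** (Fourth root law)

(i) For every $N\ge1$ and $\varepsilon>0$ there is an invertible $W$ with $N$ branches such that $WW^T$ is diagonal and

$$r^*(W)\le\bar r+\sqrt2\,(d/N)^{1/4}\,\omega+\varepsilon .$$

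(ii) For every $m\ge4$ there is a family with $\dim Z\le m^2/4$ and $\bar r=\omega=1$ for which every invertible $W$ with $N$ branches satisfies

$$r^*(W)\ge\frac1{16}\sqrt{\frac mN}\qquad\text{if } N=1 \text{ or } m\ge256N^2, \tag{2.2}$$

$$r^*(W)\ge\frac18\sqrt{\frac{\lfloor m/(4N)\rfloor}{\ln m}}\qquad\text{for all } N. \tag{2.3}$$

For $d\ge4$, the choice $m=\lfloor2\sqrt d\rfloor$ gives $r^*(W)\ge d^{1/4}/16$ for every continuous $W$. Likewise the exponent $1/4$ is optimal for each fixed $N$. By (2.3), keeping the estimate bounded as $m$ grows takes at least a constant times $m/\ln m$ branches. Part (ii) assumes no bound on the condition number or the modulus of continuity of $W$.

**Remark 2.3.** The lower bounds apply to the formula of [7] whenever $\Pi=0$, which is automatic for $n=m$. They also apply, for any $\Pi$, if Gershgorin's theorem is used on all of $BQ_rB^T$, because dominance passes to Schur complements. We do not claim them for estimates that handle a nonzero $\Pi$ through its spectral norm, which is itself an eigenvalue computation. It also matters that one $W$ serves all large $r$: for a single $r$ already known to exceed $\bar r$, one could take $(S+rI)^{-1/2}$.

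*Proof of Theorem 2.1(ii).*

Let $Z=\{2vv^T-I:\|v\|=1\}$, a projective space of dimension $m-1$, and let $S(z)=z$. Then $\bar r=1$ and $\omega=2$. Given a continuous orthogonal $W$, put

$$\varphi(v)=W(z)\,v,\qquad z=2vv^T-I .$$

This is an odd continuous map of the unit sphere into itself, so it is onto by the Borsuk–Ulam theorem. In particular it takes the value

$$v_0=\frac{e_1+c}{\|e_1+c\|},\qquad c=m^{-1/2}(-1,1,\dots,1)^T. \tag{2.4}$$

At the corresponding point $WSW^T=2v_0v_0^T-I$, whose first row is $c^T$. Formula (2.1) gives $r^*(W)\ge\sqrt m$. ∎

General congruences require a stronger topological fact. Its case $N=1$ is the lemma behind the center transversal theorem of Dol'nikov [9] and Živaljević and Vrećica [17].

**Lemma 2.4.** Let $0<l<m$, and let $\mathcal G$ be the manifold of orthogonal projections of $\mathbb R^m$ of rank $m-l$. Suppose that $aN\le l$, and that $\sigma:\mathcal G\to\mathbb R^{m\times a}$ has $N$ branches and satisfies $P\sigma(P)=\sigma(P)$ for all $P$. Then $\sigma$ has a zero.

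*Proof.*

First let $N=1$ and $a=l$. Then $\sigma$ is a section of a vector bundle of rank $l(m-l)=\dim\mathcal G$. The section $P\mapsto P[e_1|\cdots|e_l]$ of this bundle has exactly one zero, which is nondegenerate. The mod 2 Euler number is therefore 1, and every continuous section vanishes somewhere.

In the general case suppose that $\sigma$ has no zero, and normalize so that $\|\sigma\|_F=1$. Let $Z_1,\dots,Z_N$ be the sets of continuity, taken disjoint. For $P\in Z_\nu$ choose $0<t_P\le1/3$ such that

$$P'\in Z_\nu,\quad\|P'-P\|<2t_P\quad\Longrightarrow\quad\|\sigma(P')-\sigma(P)\|_F\le1/3 .$$

Finitely many of the open balls with center $P$ and radius $t_P$ cover $\mathcal G$. Call their centers $P_\alpha$ and their radii $t_\alpha$, and take a subordinate partition of unity $\phi_\alpha$. The maps

$$\sigma_\nu(P)=\sum_{\alpha:\,P_\alpha\in Z_\nu}\phi_\alpha(P)\,P\sigma(P_\alpha)$$

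are continuous on all of $\mathcal G$.

Fix $P$. Among the indices with $\phi_\alpha(P)>0$, let $\beta$ have the largest radius, and let $P_\beta\in Z_\nu$. Each index $\alpha$ contributing to $\sigma_\nu(P)$ has $\|P_\alpha-P_\beta\|<2t_\beta$, so

$$\|P\sigma(P_\alpha)-\sigma(P_\beta)\|_F\le\|\sigma(P_\alpha)-\sigma(P_\beta)\|_F+\|P-P_\beta\|\le2/3 .$$

Since $\|\sigma(P_\beta)\|_F=1$, it follows that $\sigma_\nu(P)\ne0$. Thus $[\sigma_1|\cdots|\sigma_N]$, padded with zeros to $l$ columns, never vanishes. This contradicts the first case. ∎

*Proof of Theorem 2.2(ii).*

Take $l=\lfloor m/4\rfloor$, $Z=\mathcal G$ and $S(P)=-P$. Then $\dim Z=l(m-l)\le m^2/4$ and $\bar r=\omega=1$.

Suppose that $aN\le l$ and that $F$ is an $m\times a$ matrix whose rows are unit vectors with mutual inner products at most $\mu$ in modulus. We claim that

$$r^*(W)\ge\frac1{4\mu}. \tag{2.5}$$

We may assume $r^*(W)<\infty$. Let $\hat W$ be obtained from $W$ by scaling each row to length one; it still has $N$ branches. Lemma 2.4 provides a point $P$ with $P\hat W(P)^TF=0$. At this point put

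$$\Gamma=\hat W\hat W^T,\qquad C=\hat WP\hat W^T,$$

and write $o(H)=\sum_{i\ne j}|H_{ij}|$. Since $CF=0$, we have $\operatorname{tr}(CFF^T)=0$. Separating the diagonal terms gives

$$\operatorname{tr}C\le\mu\,o(C). \tag{2.6}$$

Because $2|x_ix_j|\le x_i^2+x_j^2$, every dominant matrix $H$ satisfies

$$\sum_{i\ne j}|H_{ij}x_ix_j|\le\sum_iH_{ii}x_i^2\qquad\text{for all }x. \tag{2.7}$$

This property is preserved by diagonal congruences, positive multiples and limits. It therefore holds for $r\Gamma-C$ when $r>r^*(W)$. Dividing by $r$ and letting $r\to\infty$ shows that it holds for $\Gamma$.

The matrix $\Gamma$ is positive definite with unit diagonal, so (2.7) gives $\|\Gamma\|\le2$. Hence

$$\operatorname{tr}C=m-\operatorname{tr}\big((I-P)\hat W^T\hat W\big)\ge m-2l\ge m/2. \tag{2.8}$$

On the other hand, (2.7) with $x=(1,\dots,1)^T$ gives, for $r>r^*(W)$,

$$o(C)\le r\,o(\Gamma)+o(r\Gamma-C)\le rm+(rm-\operatorname{tr}C)\le2rm. \tag{2.9}$$

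Inequalities (2.6), (2.8) and (2.9) prove (2.5). It remains to choose $F$, for which we use two standard constructions.

Let $m\ge256N^2$. By Bertrand's postulate there is a prime $q$ with $m/(16N)<q\le m/(8N)$. It is odd, and $q^2\ge m$. Consider the $q^2$ unit vectors

$$q^{-1/2}\big(e^{2\pi i(\alpha t^2+\beta t)/q}\big)_{t=0}^{q-1}\in\mathbb C^q=\mathbb R^{2q},\qquad0\le\alpha,\beta<q$$

(cf. Alltop [2]). By the evaluation of Gauss sums, their mutual inner products are at most $q^{-1/2}$ in modulus. Take $m$ of them as the rows of $F$. Then $a=2q$ satisfies $aN\le l$, and (2.5) gives (2.2). If $N=1$ and $m<256$, then (2.2) follows from $r^*(W)\ge\bar r=1$.

For (2.3) we may assume $a=\lfloor m/(4N)\rfloor\ge1$. Give $F$ independent random entries $\pm a^{-1/2}$, and put $\mu=2\sqrt{(\ln m)/a}$. By Hoeffding's inequality, a given pair of rows violates the bound $\mu$ with probability at most $2/m^2$. There are fewer than $m^2/2$ pairs, so a suitable $F$ exists. ∎

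## 3. CONTINUOUS APPROXIMATE DIAGONALIZATION

We now determine how close a continuous orthogonal transformation can bring a symmetric family to its ordered diagonal form.

For a real symmetric $m\times m$ matrix $A$, let $\lambda=(\lambda_1\ge\dots\ge\lambda_m)$ be its eigenvalues and let $\Lambda=\operatorname{diag}\lambda$. For a permutation $w$, let $\operatorname{inv}w$ be its number of inversions, let $I_w$ be the matrix with $I_we_i=e_{w(i)}$, and put $\lambda_w=(\lambda_{w(1)},\dots,\lambda_{w(m)})$. Define

$$\Delta_b(\lambda)=\max\{\|\lambda-\lambda_w\|:\operatorname{inv}w\le b\}.$$

By the Bruhat decomposition, the invertible matrices are the disjoint union of the semialgebraic sets

$$\mathcal B_w=\{T_-I_wT_+\},\qquad\dim\mathcal B_w=m^2-\operatorname{inv}w,$$

where $T_-$ and $T_+$ range over the invertible lower and upper triangular matrices.

Fix an invertible matrix $V$. Let $U_t(A)$ be the orthogonal matrix obtained from the columns of $e^{tA}V$ by the Gram–Schmidt process, and put

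$$A_t=U_t^TAU_t,\qquad\delta_k(A,t)=\sum_{i\le k}\big(\lambda_i-(A_t)_{ii}\big).$$

All these quantities are continuous in $A$, also where eigenvalues cross. The map $t\mapsto A_t$ is the continuous form of the QR algorithm (Symes [15]; Deift, Nanda and Tomei [8]). Its behavior on one matrix, including the permutation in the limit, is classical (see Wilkinson [16]). We prove the form we need.

**Lemma 3.1** (Monotone convergence)

Let $A=O\Lambda O^T$ with $O$ orthogonal and $O^TV\in\mathcal B_w$. Then:

(i) $\delta_k(A,t)$ is nonincreasing in $t$ and tends to $\delta_k^w=\sum_{i\le k}(\lambda_i-\lambda_{w(i)})\ge0$ as $t\to\infty$;

(ii) $\|A_t-\Lambda\|_F$ is nonincreasing in $t$ and tends to $\|\lambda-\lambda_w\|$;

(iii) $|(A_t)_{ij}|\le2\sqrt{(\lambda_1-\lambda_m)\,\delta_k(A,t)}$ whenever $i\le k<j$.

*Proof.*

Let $V_k$ consist of the first $k$ columns of $V$. For a set $J$ of $k$ indices, let $\pi_J$ be the minor of $O^TV_k$ with rows $J$, and put $\lambda_J=\sum_{j\in J}\lambda_j$. The Cauchy–Binet formula gives

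$$\sum_{i\le k}(A_t)_{ii}=\frac12\frac d{dt}\ln\det(V_k^Te^{2tA}V_k)=\frac{\sum_J\lambda_J\,\pi_J^2e^{2t\lambda_J}}{\sum_J\pi_J^2e^{2t\lambda_J}} .$$

The derivative of the right side is twice a variance. So the right side is nondecreasing, and its limit is $\max\{\lambda_J:\pi_J\ne0\}$.

Write $O^TV=T_-I_wT_+$. Up to a nonzero factor, $\pi_J$ is the minor of $T_-$ with rows $J$ and columns $J_0=w\{1,\dots,k\}$. This minor is nonzero for $J=J_0$. It vanishes unless, after sorting, each element of $J$ is at least the corresponding element of $J_0$. The maximum is therefore $\lambda_{J_0}$, which proves (i).

Since $\delta_m=0$, summation by parts gives

$$\|A_t-\Lambda\|_F^2=2\sum_i\lambda_i\big(\lambda_i-(A_t)_{ii}\big)=2\sum_{k<m}(\lambda_k-\lambda_{k+1})\,\delta_k(A,t).$$

In the same way,

$$\|\lambda-\lambda_w\|^2=2\sum_{k<m}(\lambda_k-\lambda_{k+1})\,\delta_k^w. \tag{3.1}$$

Thus (ii) follows from (i).

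Finally, split $A_t-\lambda_kI=A^+-A^-$ into its positive and negative parts. Both have norm at most $\lambda_1-\lambda_m$. From $\operatorname{tr}A^+=\sum_{i\le k}(\lambda_i-\lambda_k)$ we get

$$\delta_k(A,t)=\sum_{j>k}A^+_{jj}+\sum_{i\le k}A^-_{ii}.$$

Now (iii) follows from $|A^\pm_{ij}|^2\le A^\pm_{ii}A^\pm_{jj}$. ∎

If exactly $j$ of the numbers $w(1),\dots,w(k)$ exceed $k$, then $j$ of the later values are at most $k$. Hence $\operatorname{inv}w\ge j^2$, while $\delta_k^w\le j(\lambda_1-\lambda_m)$. By (3.1),

$$\Delta_b(\lambda)\le\sqrt{2\lfloor\sqrt b\rfloor}\;(\lambda_1-\lambda_m). \tag{3.2}$$

This is where the fourth root enters the upper bound.

**Theorem 3.2** (Exact distance from the diagonal form)

Let $Z$ be a compact metric space with $\dim Z\le d$, and let $A(z)$ be continuous, real and symmetric. Let $N\ge1$, $b=\lfloor d/N\rfloor$ and $\varepsilon>0$. There is an orthogonal $U(z)$ with $N$ branches such that, at every point:

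(i) $\|U^TAU-\Lambda\|_F\le\Delta_b(\lambda)+\varepsilon$;

(ii) in each row of $U^TAU$, at most $b$ off-diagonal entries exceed $\varepsilon$ in modulus.

Conversely, for every $m$, $d$ and $\lambda$ there is such a family with constant spectrum $\lambda$ for which every continuous orthogonal $U$ satisfies $\max_Z\|U^TAU-\Lambda\|_F\ge\Delta_d(\lambda)$.

*Proof.*

*Step 1: reduction to simplices.* Put $\eta=\varepsilon/5$. Cover $Z$ by finitely many open sets, no $d+2$ of which meet, on each of which $A$ varies by at most $\eta$ in Frobenius norm. Take a subordinate partition of unity $\phi_\alpha$, and let $A_\alpha$ be a value of $A$ on the $\alpha$-th set.

At each point arrange the $\phi_\alpha$ as $\phi_{(1)}\ge\phi_{(2)}\ge\cdots$, followed by zeros. The functions $\psi_j=\phi_{(j)}-\phi_{(j+1)}$, $1\le j\le d+1$, are continuous and have positive sum. Where $\psi_j>0$, let $A^{(j)}$ be the mean of the $A_\alpha$ belonging to the $j$ largest $\phi_\alpha$. On that set $A^{(j)}$ is locally constant, takes finitely many values and is within $\eta$ of $A$.

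Divide $\{1,\dots,d+1\}$ into $N$ groups $J_\nu$ of at most $b+1$ elements. On the set where its denominator is positive, the matrix

$$\tilde A=\sum_{j\in J_\nu}\psi_jA^{(j)}\Big/\sum_{j\in J_\nu}\psi_j$$

is continuous and within $\eta$ of $A$. Using at each point the first available $\nu$, we obtain a map $\tilde A$ with $N$ branches. Its values lie in a finite union $K$ of simplices of dimension at most $b$ in the space of symmetric matrices.

It suffices to find a continuous $U$ on $K$ satisfying (i) and (ii) for the matrices of $K$, with $\eta$ in place of $\varepsilon$. Indeed, the eigenvalue vectors of $A$ and $\tilde A$ differ by at most $\eta$ by the Hoffman–Wielandt inequality, and $\Delta_b$ is 2-Lipschitz. So $U(\tilde A(z))$ then satisfies the theorem.

*Step 2: choice of $V$.* For $A\in K$, let $O(A)$ be the lexicographically least orthogonal matrix with $A=O\Lambda O^T$. This map need not be continuous, but it is semialgebraic. Semialgebraic maps do not increase dimension [4], so the set

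$$\{O(A)T:\ A\in K,\ T\in\mathcal B_w,\ \operatorname{inv}w>b\}$$

has dimension at most $b+(m^2-b-1)<m^2$. Choose an invertible $V$ outside it. Then Lemma 3.1 applies to every $A\in K$ with some permutation $w$ having at most $b$ inversions.

*Step 3: choice of $t$.* By Lemma 3.1(ii), the continuous functions

$$A\mapsto\max\{0,\ \|A_t-\Lambda\|_F-\Delta_b(\lambda)\}$$

decrease pointwise to zero on $K$. By Dini's theorem they converge uniformly. Hence $U=U_t$ satisfies (i) for all large $t$.

Assertion (ii) is trivial if $m\le b+1$, so let $m>b+1$. Each of our permutations is a product of at most $b$ adjacent transpositions. It therefore preserves $\{1,\dots,k\}$, and has $\delta_k^w=0$, for all but at most $b$ values of $k$. Consequently the $(b+1)$-th largest of $\delta_1,\dots,\delta_{m-1}$ decreases pointwise to zero on $K$. It is continuous in $A$, so Dini's theorem applies again.

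Call $k$ a *cut* if the bound in Lemma 3.1(iii) is at most $\eta$. For large $t$ and every $A\in K$, all but at most $b$ values of $k$ are cuts. The cuts divide $\{1,\dots,m\}$ into intervals of at most $b+1$ elements, and entries joining different intervals are at most $\eta$ in modulus. This proves (ii).

*Step 4: the converse.* Choose $w$ attaining $\Delta_d(\lambda)$. Let $\mathcal F$ be the real flag manifold, viewed as the set of ordered $m$-tuples of mutually orthogonal lines. An invertible matrix determines a flag by the Gram–Schmidt process. Let $X_w$ and $X^w$ be the closures of the sets of flags of the matrices $T_+I_w$ and $T_-I_w$, respectively. We use two classical facts.

- The ring $H^*(\mathcal F;\mathbb Z_2)$ is generated by the Stiefel–Whitney classes of the $m$ tautological line bundles (Borel [5]).
- The Schubert variety $X_w$ has dimension $\operatorname{inv}w$, and its mod 2 intersection number with $X^w$ is 1 (see [6], and [10] for the related Morse theory). Thus the class $\xi$ dual to $X^w$ is nonzero on $X_w$ and zero on $\mathcal F\setminus X^w$.

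For a flag $z$, let $A(z)$ act as $\lambda_i$ on its $i$-th line, and take $Z=X_w$. A continuous orthogonal $U$ on $Z$ defines a map $\varphi:Z\to\mathcal F$ by $\varphi(z)=U(z)^Tz$, and $U^TA(z)U=A(\varphi(z))$.

The matrix $U^T$ identifies each tautological line bundle on $Z$ with its pullback under $\varphi$. By the first fact, $\varphi$ and the inclusion induce the same map in mod 2 cohomology. Hence $\varphi^*\xi\ne0$, and by the second fact $\varphi(Z)$ meets $X^w$.

For the flag of $T_-I_w$ we have $A=O\Lambda O^T$ with $O\in\mathcal B_w$ orthogonal, so $O^T\in\mathcal B_{w^{-1}}$. Lemma 3.1(ii), with $V=I$ and $t=0$, gives

$$\|A-\Lambda\|_F\ge\|\lambda-\lambda_{w^{-1}}\|=\|\lambda-\lambda_w\|=\Delta_d(\lambda).$$

By continuity this holds on all of $X^w$, and so at some point of $\varphi(Z)$. ∎

**Remark 3.3.** As a bound valid for all matrix sizes, the combination of (i) and (3.2) is exact for every $N$. Let $k=\lfloor\sqrt{d/N}\rfloor\ge1$, $l=Nk$ and $m=k+l$. Take $A(P)=P$ on $\mathcal G$, which has dimension $Nk^2\le d$. If $U$ has $N$ branches, Lemma 2.4 gives a point where $PU[e_1|\cdots|e_k]=0$. There $\|U^TPU-\Lambda\|_F=\sqrt{2k}$.

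We can now complete the proofs of the theorems of section 2.

*Proof of Theorem 2.1(i).*

Apply Theorem 3.2 to $S$ with $N=1$ and tolerance $\varepsilon/m$. Put $W=U^T$, $H=WSW^T$ and $\theta=(\lambda_1+\lambda_m)/2$. Every row of $H-\theta I$ has length at most $(\lambda_1-\lambda_m)/2$, and at most $\min\{m,d+1\}$ of its entries exceed $\varepsilon/m$ in modulus. By the Cauchy–Schwarz inequality,

$$-H_{ii}+\sum_{j\ne i}|H_{ij}|\le-\theta+\sum_j|(H-\theta I)_{ij}|\le-\lambda_m+\tfrac12\big(\sqrt{\min\{m,d+1\}}-1\big)(\lambda_1-\lambda_m)+\varepsilon .$$

The claim follows from (2.1). ∎

*Proof of Theorem 2.2(i).*

Apply Theorem 3.2 to $S$ with tolerance $\varepsilon/2$, and put $H=U^TSU$. Let $E$ have entries $|H_{ij}|$ off the diagonal and zeros on it. Define

$$\tau=\|E\|_F+\varepsilon/2,\qquad h=(\tau I-E)^{-1}(1,\dots,1)^T,\qquad W=\operatorname{diag}(h)\,U^T. \tag{3.3}$$

The Neumann series shows that $h$ has positive entries. The map $W$ has $N$ branches, and $WW^T$ is diagonal. Since $\sum_jE_{ij}h_j=\tau h_i-1$, the matrix

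$$W(S+rI)W^T=\operatorname{diag}(h)\,(H+rI)\operatorname{diag}(h)$$

is dominant whenever

$$r\ge\tau-\min_iH_{ii}. \tag{3.4}$$

Now $H_{ii}\ge\lambda_m\ge-\bar r$. Also $\|E\|_F\le\|H-\Lambda\|_F$, so Theorem 3.2(i) and (3.2) give $\tau\le\sqrt2\,(d/N)^{1/4}\omega+\varepsilon$. ∎

Two questions remain open. Our lower bounds for $r^*$ tie $m$ to $d$, and we do not know the best estimate when $m$ is much larger than in those examples. Also, Theorem 2.2 does not determine the dependence on a growing number of branches: its upper bound has the factor $N^{-1/4}$ and its lower bound the factor $N^{-1/2}$.

## 4. TWO EXAMPLES

Both laws already appear for the matrices (1.2) of polynomial programs with linear constraints, with $x$ ranging over a convex set $X$.

The first problem has $x=(u,v)\in\mathbb R^m\times\mathbb R^{n-m}$, where $n\ge m\ge2$:

$$\text{minimize }\ \tfrac14(\|u\|^2-1)^2+\tfrac12\|v\|^2\quad\text{subject to } u=0. \tag{4.1}$$

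On $X=\{\|u\|\le1,\ v=0\}$ we have

$$S=(\|u\|^2-1)I+2uu^T,\qquad\bar r=1,\qquad\omega=2 .$$

Let $W$ be continuous and orthogonal on $X$. The map $u\mapsto W(u)u$ of the unit sphere is homotopic to $u\mapsto W(0)u$ through the maps $u\mapsto W(tu)u$. It has degree $\pm1$, so it takes the value $v_0$ of (2.4). At that point $WSW^T=2v_0v_0^T$, and therefore

$$r^*(W)\ge\sqrt m-1 .$$

By contrast, (3.3) and (3.4) with $U=I$ give a continuous diagonal $W$ with $r^*(W)\le2+\varepsilon$. For $m=10^4$, every normalized continuous congruence thus returns at least 99, whereas a diagonal scaling returns about 2 or less.

The second problem has $x=(u,\Xi)$, where $u\in\mathbb R^m$, $\Xi$ is a symmetric $m\times m$ matrix and $m\ge4$. The number of variables is $n=m(m+3)/2\le m^2$:

$$\text{minimize }\ \tfrac12(u,\Xi u)+\tfrac12\|\Xi\|_F^2\quad\text{subject to } u=0. \tag{4.2}$$

Let $X$ be the set of feasible points at which all eigenvalues of $\Xi$ lie in $[-1,0]$. There $Q=\operatorname{diag}(\Xi,I)$ and $S=\Xi$, so $\bar r=\omega=1$. This family contains the one used in Theorem 2.2(ii). Hence every continuous invertible $W$ satisfies

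$$r^*(W)\ge\sqrt m/16\ge n^{1/4}/16 .$$

In the setting of [7], a compact parameter set $X\times Y\subset\mathbb R^n\times\mathbb R^m$ has dimension at most $2n$. Theorems 2.1(i) and 2.2(i) therefore match (4.1) with $n=m$ and (4.2), respectively. For programs in $n$ variables under the hypotheses of section 2, the worst case of $\inf_W(r^*(W)-\bar r)/\omega$ has order $n^{1/2}$ over normalized continuous congruences and order $n^{1/4}$ over all continuous congruences.
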